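\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\A}{\widehat{A}}
\newcommand{\done}{\null\hfill$\blacksquare$\medskip}

\title{Delta Operators: A Short Proof of the Separation\\
between Vanilla and Higher-Order Graph Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of the MixHop paper says that a vanilla Graph Convolutional
Network cannot compute the difference between one-hop and two-hop features,
even up to an injective recoding, while a MixHop network can. We prove the
impossibility in a few lines, for all depths and widths: a linear network that
is correct on the edgeless graph must ignore its input features on every graph.
The proof needs no rank argument and no regularity of the recoding. A separate
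short argument shows that the impossibility persists for each fixed
nonconstant activation.
\end{abstract}

\section{Introduction}

Convolutional networks on images can subtract nearby pixels as well as average
them, and this is how they detect edges. On graphs, the widely used Graph
Convolutional Network (GCN) of \citet{kipf} has a single spatial operation, a
weighted average over each node's neighborhood. One might hope to recover
subtraction by stacking enough layers.

However, the main theorem of \citet{mixhop} says that depth does not help. No
vanilla GCN represents the \emph{Delta Operator}, which subtracts two-hop
features from one-hop features, whereas their MixHop model does. The positive
half is a direct choice of weights. The content lies in the negative half,
because the network is allowed to output any injective function of the Delta
Operator. The original argument assumes square weight matrices and identity
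features, evaluates the network on the edgeless graph and on every single-edge
graph, deduces that a product of weights has equal rows, and ends with a rank
bound.

In this work, we let the features vary, and the edgeless graph alone then gives
all the information needed about the weights. Our contributions are:
\begin{itemize}
\item A proof of the impossibility theorem from two graphs and one matrix
entry, with no assumption on the widths (Section~\ref{sec:capability}).
\item An extension to any fixed nonconstant activation, such as ReLU or
$\tanh$ (Section~\ref{sec:fixed}). The short proof does not depend on it.
\end{itemize}
We also include the positive half, so that all four theorems of \citet{mixhop}
are proved here, under their original numbers.

\section{Preliminaries}

\subsection{Notation}
Graphs are simple and undirected, with $n$ nodes and adjacency matrix $A$. The
features are the rows of $X\in\mathbb{R}^{n\times s_0}$, where $s_0\ge1$. As in
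\citet{kipf}, we put $\A=D^{-1/2}(A+I_n)D^{-1/2}$, where $D$ is the diagonal
matrix of row sums of $A+I_n$. Thus $\A_{uv}$ is positive if $u$ and $v$ are
equal or adjacent, and zero otherwise. The edgeless graph has $\A=I_n$. An
activation is a function $\sigma:\mathbb{R}\to\mathbb{R}$, applied entrywise.

\subsection{Graph Convolutional Networks}
A \emph{vanilla GCN} of depth $l\ge1$ has weights
$W^{(i)}\in\mathbb{R}^{s_i\times s_{i+1}}$ and outputs $H^{(l)}$, where
\begin{equation}\label{eq:gcn}
H^{(0)}=X,\qquad H^{(i+1)}=\sigma\big(\A H^{(i)}W^{(i)}\big).
\end{equation}
A \emph{MixHop} network \citep{mixhop} with a finite set $P$ of nonnegative
integer powers uses instead the layer
\begin{equation}\label{eq:mixhop}
H^{(i+1)}=\underset{j\in P}{\Big\Vert}\;\sigma\big(\A^jH^{(i)}W^{(i)}_j\big),
\end{equation}
where $\Vert$ places matrices side by side. As in that paper's proofs, the last
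layer may omit $\sigma$. Our negative results hold whether or not it does.

\section{Our Proposed Proof}

The two-hop Delta Operator is
\[
\Delta_\sigma(\A,X)=\sigma(\A X)-\sigma(\A^2X).
\]
We use the notion of representation of \citet[Definition~1]{mixhop}.

\begin{definition}\label{def:delta}
A model \emph{represents the two-hop Delta Operator} if, for some choice of
weights and some injective map $f$, its output is $f(\Delta_\sigma(\A,X))$ for
all graphs, all features $X$ and all activations $\sigma$.
\end{definition}

\subsection{Representational Capability}\label{sec:capability}

\begin{theorem}\label{thm:gcn}
No vanilla GCN, of any depth and any widths, represents the two-hop Delta
Operator. This holds even if the number of nodes is fixed at any $n\ge3$.
\end{theorem}

\begin{theorem}\label{thm:mixhop}
A two-layer MixHop network represents the two-hop Delta Operator.
\end{theorem}

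\noindent\textbf{Proof of Theorem~\ref{thm:gcn}.}
Suppose one does. Take $\sigma(x)=x$ and put $W=W^{(0)}\cdots W^{(l-1)}$, so that
\begin{equation}\label{eq:key}
\A^{\,l}XW=f\big((\A-\A^2)X\big)\qquad\text{for all graphs and all }X.
\end{equation}
The edgeless graph gives $XW=f(0)$ for all $X$. Hence, on any graph, the left
side of \eqref{eq:key} does not depend on $X$. Since $f$ is injective, neither
does $(\A-\A^2)X$, so $\A=\A^2$. But in a graph with nodes $u,v$ at distance
two, $\A_{uv}=0<(\A^2)_{uv}$.
\done

\noindent\textbf{Proof of Theorem~\ref{thm:mixhop}.}
We use the construction of \citet{mixhop}, written for general coefficients
$\alpha_0,\dots,\alpha_m$. Let $P=\{0,\dots,m\}$. With identity weights, the
first layer outputs the blocks $\sigma(\A^jX)$, $j\in P$. Let the second layer
be linear, with $W^{(1)}_0=[\alpha_0I_{s_0}\;\cdots\;\alpha_mI_{s_0}]^\top$ and
all its other weights zero. The output is $\sum_j\alpha_j\sigma(\A^jX)$ padded
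with zero columns, and padding is injective. Now take $m=2$ and
$\alpha=(0,1,-1)$.
\done

The bound $n\ge3$ excludes only the trivial case: with fewer nodes, every graph
has $\A^2=\A$, and the Delta Operator vanishes identically.

\subsection{General Neighborhood Mixing}
Definition~2 of \citet{mixhop} allows arbitrary coefficients.

\begin{definition}
A model \emph{represents general layer-wise neighborhood mixing} if, for each
list of reals $\alpha_0,\dots,\alpha_m$, there are weights and an injective map
$f$ for which its output is $f\big(\sum_{j=0}^m\alpha_j\sigma(\A^jX)\big)$ for
all graphs, features and activations.
\end{definition}

\begin{theorem}\label{thm:gcn-general}
Vanilla GCNs do not represent general layer-wise neighborhood mixing.
\end{theorem}

\begin{theorem}\label{thm:mixhop-general}
Two-layer MixHop networks represent general layer-wise neighborhood mixing.
\end{theorem}

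\noindent\textbf{Proof of Theorem~\ref{thm:gcn-general}.}
Theorem~\ref{thm:gcn} rules out $\alpha=(0,1,-1)$.
\done

\noindent\textbf{Proof of Theorem~\ref{thm:mixhop-general}.}
The weights in the proof of Theorem~\ref{thm:mixhop} were given for every
$\alpha$.
\done

\section{Fixing the Features or the Activation}\label{sec:fixed}

The proofs of the original theorems are now complete. Our proof of
Theorem~\ref{thm:gcn} used two freedoms granted by Definition~\ref{def:delta}:
it varied $X$, and it chose $\sigma$. This section shows that the theorem
survives the loss of either one.

\subsection{Fixed Features}\label{sec:features}
Suppose \eqref{eq:key} is required only for $X=I_n$, which is the setting of
the original argument, and let $n\ge4$. The complete graph has $\A=J$, the
matrix with all entries $1/n$. Both $I_n$ and $J$ equal their squares, so
$W=f(0)=JW$. On the $n$-cycle we have $\A J=J$, so the output is
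$\A^{\,l}W=\A^{\,l}JW=JW=f(0)$. Injectivity gives $\A=\A^2$, which is false
because the cycle has nodes at distance two.

\subsection{Fixed Activation}
Now let the weights and $f$ be chosen for one particular $\sigma$. We allow any
layers of the form
\begin{equation}\label{eq:rowwise}
H^{(0)}=X,\qquad H^{(i+1)}=\phi_i\big(\A H^{(i)}\big),
\end{equation}
where $\phi_i$ is an arbitrary function applied to each row. This includes
\eqref{eq:gcn}, with or without biases.

\begin{theorem}\label{thm:fixed}
Let $\sigma$ be nonconstant. For every network \eqref{eq:rowwise} of depth
$l\ge1$, there are two inputs on $3l+1$ nodes with the same output and
different values of $\Delta_\sigma$. Hence neither the output nor any function
of it has the form $f(\Delta_\sigma)$ with $f$ injective.
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm:fixed}.}
Relabeling the nodes of an input permutes the rows of both $H^{(l)}$ and
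$\Delta_\sigma$ accordingly. So it suffices to find one input with two nodes
whose rows agree in $H^{(l)}$ and differ in $\Delta_\sigma$: exchanging their
labels gives the second input.

Take the cycle on the nodes $1,\dots,n$ with $n=3l+1$, where $\A$ averages
three cyclically consecutive rows. A vector in the kernel of $\A$ satisfies
$x_{v+3}=x_v$ with indices modulo $n$. As $3\nmid n$, it is constant, and
therefore zero. So $\A$ is invertible and we may prescribe $Y=\A X$ freely.
Then $H^{(1)}=\phi_0(Y)$ and $\Delta_\sigma=\sigma(Y)-\sigma(\A Y)$. Choose
rows $a,b\in\mathbb{R}^{s_0}$ with $\sigma(a)\ne\sigma(b)$.

If $l=1$, give $Y$ the rows $3a,0,0,3b$. Nodes $2$ and $3$ both output
$\phi_0(0)$, and their rows in $\Delta_\sigma$ are $\sigma(0)-\sigma(a)$ and
$\sigma(0)-\sigma(b)$.

If $l\ge2$, let $Y_v=a$ when $v\equiv l\pmod 3$ and $Y_v=b$ otherwise, for
$1\le v\le n$. Each of the nodes $2,\dots,n-1$ has one $a$ and two $b$'s in its
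closed neighborhood. These nodes therefore have equal rows in $\A Y$, and also
in $H^{(2)}=\phi_1(\A\phi_0(Y))$. Each further layer loses at most one node at
each end of this interval, so rows $l,\dots,n+1-l$ of $H^{(l)}$ are equal. In
particular, nodes $l$ and $l+1$ have the same output, while their rows in
$\Delta_\sigma$ differ by $\sigma(a)-\sigma(b)\ne0$.
\done

\section{Related Work}

The two definitions, Theorems~\ref{thm:gcn}--\ref{thm:mixhop-general} and the
MixHop construction are due to \citet{mixhop}. Theirs is the only earlier proof
of Theorem~\ref{thm:gcn} that we know, and we take from it the choice of the
identity activation and the substitution $\A=I_n$. The new step is to make that
substitution for every $X$, which removes the single-edge graphs, the
comparison of rows, the rank bound and the assumption that all widths equal
$n$. It also avoids a gap. The original argument concludes that $f$ is not
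injective because its values have rank at most one, but matrices of rank at
most one are as numerous as all matrices, so this inference needs more than
injectivity. Section~\ref{sec:features} supplies an ending in that setting.

The collapse of a linear GCN to $\A^{\,l}XW$ is also the basis of \citet{sgc}.
\citet{sogcn} observe that linear single-channel vanilla GCNs of a given depth
span a one-dimensional space of polynomial filters, and \citet{dehmamy} study
the limits of GCNs in learning graph moments. These works concern computing the
target itself, rather than an arbitrary injective recoding of it.
\citet{xu} and \citet{morris} bound message passing by the Weisfeiler--Leman
test, and the propagation of equal rows in Theorem~\ref{thm:fixed} is the
standard argument of that literature. \citet{geerts} show that vanilla GCNs
cannot simulate this test step by step, and that a separate weight on a node's
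own feature repairs this. Theorem~\ref{thm:fixed} exploits the same inability
to tell a node's own feature from those of its neighbors.

\section{Conclusion}

We gave a short proof that vanilla GCNs cannot represent Delta Operators, and
hence of their separation from MixHop. The Delta Operator vanishes on the
edgeless graph, so a linear GCN that represents it must discard its features,
and it then fails on any graph with two nodes at distance two. A periodic
signal on a cycle extends the impossibility to every fixed nonconstant
activation.

\end{document}
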